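\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[height=9in,a4paper,hmargin={3cm,3cm}]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Rev}{\mathrm{Rev}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\lv}{\underline{v}}
\newcommand{\bg}{\bar{\gamma}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bth}{\boldsymbol{\theta}}

\begin{document}
\title{Scarcity as a Substitute for Commitment in\\ Dynamic Pricing with Network Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}
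\maketitle

\begin{abstract}
We study a monopolist who sells to $n$ forward-looking buyers over $T$ rounds and cannot commit to her future offers. Buyers have private valuations and gain from the earlier purchases of their neighbors in a network. The seller starts with a publicly known stock, and in each round she sets prices and the number of units to release. We assume no discounting, a regular valuation distribution with non-increasing density, and a positive fraction of buyers who would never take the good even for free. For large networks with bounded weighted degrees and vanishing link weights, we show that a suitable stock can replace commitment in \emph{every} perfect Bayesian equilibrium. First, with a uniform price, on any directed network with out-degrees at least $\Psi$, the seller asymptotically earns at least the revenue that Makhdoumi, Malekian, and Ozdaglar (2017) derived for a committed seller with network effect $\Psi$. This bound is tight for every $T$. Second, with price discrimination and enough rounds, on any undirected network she asymptotically earns the revenue of the optimal mechanism with full commitment. This second result fails for some directed networks. Scarcity is essential: with an unlimited stock and degrees at most $\gamma$, the limiting gain per buyer from network effects is $O(\gamma^{3/2})$ in every equilibrium, whereas the gain secured by a limited stock is linear in $\Psi$.
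\end{abstract}

\section{Introduction}
Many products improve as they are used, so that late buyers receive more than early ones. A seller can charge for this improvement only if her customers buy at different times, and each customer would like to be among the last. \citet{MMO} show how a seller who commits to her prices resolves this conflict. In the symmetric equilibrium of a block model she raises the price linearly over $T$ rounds, and her revenue per buyer is
\begin{align}\label{eq:Pi}
\Pi_T(\Psi)=\max_{\theta}\Big\{\theta\,(1-F(\theta))+\frac{T-1}{2T}\,\Psi\,(1-F(\theta))^2\Big\},
\end{align}
where $F$ is the distribution of valuations and $\Psi$ measures the network effect. This plan is not credible on its own. Once the eager customers are gone, the seller wants to cut the price for the others, and a customer who expects the cut will not buy early. \citet{MMO} emphasize this limitation, and they leave open the problem in which inventory is limited and the seller is strategic as well.

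In this paper, we study that problem for finitely many buyers on a general network. The seller has a publicly known stock. In each round she chooses prices and a number of units to release, and she can promise nothing about later rounds. There is no discounting. We require a regular distribution with convex demand, such as the uniform distribution, and we require that some buyers would refuse the good even for free. Our revenue guarantees have explicit error terms. These vanish when the market is large, weighted degrees are bounded, and each individual link is weak. No block structure is needed, and the number of neighbors may grow arbitrarily slowly.

Our first result concerns uniform prices. On any directed network in which all out-degrees are at least $\Psi$, there is a stock with which the seller asymptotically earns at least $\Pi_T(\Psi)$ per buyer in every perfect Bayesian equilibrium (Theorem \ref{thm:uniform}). Thus the revenue in Eq.~\eqref{eq:Pi} needs neither price commitment nor a selection among equilibria. On the complete network no mechanism does better, and the same holds on every regular undirected network as $T\to\infty$.

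Our second result allows price discrimination. On any undirected network, however irregular, there is a stock with which every equilibrium asymptotically yields the revenue of the optimal mechanism, provided $T$ is large compared to $n$ times the largest link weight (Theorem \ref{thm:disc}). In a block model this only requires $T\to\infty$. A commitment to a single number is then as valuable as a commitment to an arbitrary mechanism. We give a directed network on which this is false for every stock and every horizon.

Our third result shows that the limit on the stock cannot be dropped. If the stock is unlimited and degrees are at most $\gamma$, then on any network and in any equilibrium, network effects add only $O(\gamma^{3/2}+\gamma/n)$ to the revenue per buyer (Theorem \ref{thm:unlimited}). Hence, on large regular networks with weak network effects, a seller with no production cost strictly prefers a limited edition.

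We do not compute the equilibria of the game, which has exponentially many histories. We show instead that scarcity lets the seller control the \emph{pace} of sales. Suppose she releases a small batch at prices slightly below those that would clear her whole stock. If the batch is not expected to sell, then every buyer could have bought, so every buyer expects at least as good a deal from his own plan. By the envelope theorem and convexity of demand, these expectations can be met only by selling more units than exist. The batch therefore sells, whatever the buyers believe about the seller's future conduct.

\subsection{Related Literature}
Two lines of research are relevant: pricing of network goods, and selling to strategic buyers without commitment.

\subsubsection{Network Externalities}
The closest work is \citet{MMO}, whose payoffs we adopt.\footnote{In their notation, their Assumption 1 requires $(EA)^{-1}\one\le(\one^\top E^{-1}\one)\one$. The two sides have the same average under the block sizes, so equality holds and every block has in-degree $\Psi$. Among undirected networks, their uniform price theorem therefore covers only regular ones.} \citet{Anari} study a continuum of strategic buyers with the same kind of historical externality and give approximation schemes in special cases. Both papers assume commitment. \citet{Hartline} study sequential personalized offers to myopic buyers. \citet{Candogan} and \citet{Bloch} relate static personalized prices to Bonacich centrality. Network goods without commitment are studied by \citet{Bensaid}, \citet{Cabral}, and \citet{Mason}, in models where the externality depends on total sales. We know of no earlier result in which an uncommitted seller obtains the optimal revenue in all equilibria on general undirected networks.

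\subsubsection{Strategic Buyers and Commitment}
The commitment problem was identified by \citet{Coase} and formalized by \citet{Bulow} and \citet{Gul}, among others. The idea that limiting supply relieves it goes back to Coase, and is developed by \citet{McAfee} and \citet{Su}. \citet{DeGraba}, \citet{Denicolo}, and \citet{Liu} show that rationing can induce early purchases. \citet{Horner} and \citet{Dilme} study an uncommitted seller with a fixed inventory and a deadline. In our setting, limiting total sales is only half of the problem, since a stock that is sold all at once generates no network effect.

We use the revenue formula of \citet{Myerson}. Lemma \ref{lem:weights} adapts the orthogonality argument showing that few players are pivotal \citep{FLP,AlNajjar}. Proposition \ref{prop:opt} is a mean-field bound in the spirit of \citet{Basak}.

\subsection{Notation}
Bold letters denote vectors, $\one$ is the all-ones vector, $\|\cdot\|$ is the Euclidean norm, and $x^+=\max\{x,0\}$. A network is a non-negative matrix $G=[g_{ij}]$ with zero diagonal. Buyer $i$ has in-degree $\sum_j g_{ij}$ and out-degree $\sum_j g_{ji}$. The network is \emph{undirected} if $G=G^\top$, and an undirected network is \emph{regular} if all degrees are equal. We write $\gamma$ for the largest in-degree or out-degree, and
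\[
g=\max_{i,j}g_{ij},\qquad \eps=(g+1/n)^{1/3}.
\]

\subsection{Outline}
Section \ref{sec:model} sets up the game, and Section \ref{sec:prelim} shows when a release sells out. Section \ref{sec:bench} bounds the revenue under commitment. Sections \ref{sec:uniform} and \ref{sec:disc} treat uniform and personalized prices, Section \ref{sec:unlimited} treats unlimited inventory, and Section \ref{sec:concl} concludes. Proofs not given in the text are in the Appendix.

\section{Model Description}\label{sec:model}
A seller with zero cost and a publicly known stock of $K\le n$ units faces $n$ buyers with unit demand. Rounds are numbered forward, $t=1,\dots,T$. Valuations $v_i$ are private and drawn independently from $F$ on $[\lv,1]$. Let $\tau_i$ be the round in which buyer $i$ buys, with $\tau_i=\infty$ if he never does. If he buys in round $t$ at price $p_{i,t}$, his payoff is $v_i-c_{i,t}$, where
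\[
c_{i,t}=p_{i,t}-Z_{i,t},\qquad Z_{i,t}=\sum_{j:\,\tau_j<t}g_{ij}.
\]
We call $c_{i,t}$ the \emph{net price}. A buyer who never buys gets zero. Each round has three steps.
\begin{enumerate}
\item The seller publicly announces an \emph{offer}. It consists of a price for each remaining buyer and an integer \emph{release} $k_t\ge0$, at most her remaining stock. Under \emph{uniform pricing} all buyers face the same price $p_t$. Under \emph{price discrimination} the prices may differ. Prices are multiples of $1/n$ in $[0,1-\lv]$.\footnote{The grid serves only to guarantee that an equilibrium exists.}
\item The remaining buyers are approached in uniformly random order until $k_t$ of them have bought or all have been approached. An approached buyer sees neither his position nor the other decisions in this round. In effect, orders are simultaneous and excess demand is rationed by lottery.
\item Everyone observes who was approached and who bought.
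\end{enumerate}
The seller's strategy maps public histories to distributions over offers. A buyer's strategy gives his probability of buying when approached, as a function of his valuation, the public history, and the offer.

Let $q(v)=1-F(v)$ and $R(v)=vq(v)$. We maintain the following assumption throughout.
\begin{assumption}\label{as}
(a) $F$ has a positive, continuously differentiable density $f$ on $[\lv,1]$, and the virtual valuation $\varphi(v)=v-q(v)/f(v)$ has a positive derivative. (b) $f$ is non-increasing. (c) $\gamma\le\bg$, where $\bg$ is a constant with $0<\bg<-\lv$.
\end{assumption}
Part (b) says that demand is convex. By part (c), types below $-\bg$ lose from any purchase, so they never buy. They have probability $\beta=F(-\bg)>0$. Negative valuations may reflect a cost of adoption. Parts (b) and (c), like the release limits, are not in the model of \citet{MMO}. All constants below, including those in $O(\cdot)$, depend only on $F$ and $\bg$. Note that $R'=-\varphi f$. We denote the monopoly price, which is the root of $\varphi$, by $p^m\in(0,1)$.

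Fix the buyers' strategies and a public history. For a remaining buyer $i$, let $\ell_i(v)$ be the probability that type $v$ would have declined on all the occasions on which $i$ was approached, and let $m_i=\int\ell_i f\ge\beta$. By Bayes' rule, the valuations of the remaining buyers are independent with densities $\ell_if/m_i$. The seller's moves convey no information, so these are the beliefs after every history. An \emph{equilibrium} is a perfect Bayesian equilibrium: given these beliefs, the seller and every type of every buyer play optimally after every history. We write $\Rev$ for the seller's expected revenue in a given equilibrium.

Our benchmark is a seller with full commitment and unlimited stock. A \emph{mechanism} maps reported valuations, possibly at random, to purchase rounds $\tau_i\in\{1,\dots,T,\infty\}$ and payments. Let $\OPT_T$ be the supremum of expected revenue over Bayesian incentive compatible and interim individually rational mechanisms. By the revelation principle, $\OPT_T$ bounds the equilibrium revenue of every pricing policy, with or without commitment.

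\section{Preliminary Characterizations}\label{sec:prelim}
We begin by confirming that statements about all equilibria are not vacuous.
\begin{proposition}\label{prop:exist}
An equilibrium exists for every $G$, $K$, and $T$, under uniform pricing and under price discrimination.
\end{proposition}

Fix an equilibrium and a point of the game at which buyer $i$ remains. Let $U_i(v)$ be the continuation payoff of type $v$, and let $\alpha_i(v)$ be the probability that he buys from then on. Any type can imitate any other, so $U_i(v')\ge U_i(v)+\alpha_i(v)(v'-v)$. Since $U_i(\lv)=0$, this gives
\begin{align}\label{eq:env}
U_i(v)=\int_{\lv}^{v}\alpha_i(u)\,du .
\end{align}
Let $a_i=\one\{\tau_i\le T\}$, and let $B=\sum_{i:\,a_i=1}Z_{i,\tau_i}$ be the total network benefit. Applying Eq.~\eqref{eq:env} at the start of the game and integrating by parts gives Myerson's formula
\begin{align}\label{eq:myerson}
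\Rev=\E\Big[\sum_i\varphi(v_i)a_i+B\Big].
\end{align}
For a mechanism the right side is an upper bound on revenue, because the lowest type has a non-negative payoff.

We define the \emph{weight} of buyer $i$ as $\rho_i=1/m_i$ if he remains and $\rho_i=0$ if he has bought. Let $\rho_{i,t}$ be its value at the start of round $t$. The weights undo the selection caused by past purchases, in the following sense.
\begin{lemma}\label{lem:weights}
Suppose the buyers follow equilibrium strategies and the seller follows any strategy. Then for every $t$ and every deterministic $\mathbf w\in\mathbb R^n$,
\[
\E\Big[\Big(\sum_i w_i(\rho_{i,t}-1)\Big)^2\Big]\le\frac{\|\mathbf w\|^2}{\beta}.
\]
\end{lemma}

The next proposition drives our revenue guarantees. Let $C_0=(1+\bg)f(\lv)/\beta$.
\begin{proposition}\label{prop:key}
Fix an equilibrium, any public history, and any offer with release $k\ge1$ and net prices $c_i$. If
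\begin{align}\label{eq:key}
\sum_i\rho_iF(c_i)<n-K-\frac{C_0n}{\sqrt k},
\end{align}
then the expected number of units sold in this round is at least $k-\sqrt k/2$.
\end{proposition}
\begin{proof}
Draw in advance the decision that each remaining buyer would make if approached. Let $N$ be the number who would buy, and let $\mu=\E N$. The decisions are independent, so $\E(N-\mu)^+=\E(\mu-N)^+\le\sqrt\mu/2$. Sales equal $k-(k-N)^+$. If $\mu>k$, then
\[
\E(k-N)^+\le\frac k\mu\,\E(\mu-N)^+\le\frac{\sqrt k}2,
\]
as claimed. We now suppose $\mu\le k$ and contradict Eq.~\eqref{eq:key}.

If $N_{-i}$ buyers other than $i$ would buy, then $i$ is not approached with probability $(N_{-i}-k+1)^+/(N_{-i}+1)$. The expectation of this probability is at most
\[
\frac{\E(N-k+1)^+}{k+1}\le\frac{1+\sqrt k/2}{k+1}\le\frac1{\sqrt k}.
\]
Consider the equilibrium continuation that starts with this offer. The highest type of $i$ can buy now if approached, and $c_i\ge-\bg$. Hence
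\[
U_i(1)\ge(1-k^{-1/2})(1-c_i)^+\ge1-c_i-\delta,\qquad\text{where }\delta=(1+\bg)k^{-1/2}.
\]
By Eq.~\eqref{eq:env}, $\int_{\lv}^1(1-\alpha_i)\le c_i+\delta-\lv$. Since $f$ is non-increasing, among functions with values in $[0,1]$ and a given integral, the integral against $f$ is largest for the indicator of an interval starting at $\lv$. Therefore $\int(1-\alpha_i)f\le F(c_i+\delta)$. As $\ell_i\le1$ and $\rho_i\le1/\beta$, the probability that $i$ never buys is
\[
\rho_i\int(1-\alpha_i)\ell_if\le\rho_iF(c_i+\delta)\le\rho_iF(c_i)+\frac{C_0}{\sqrt k}.
\]
At least $n-K$ buyers never buy. Summing over the remaining buyers contradicts Eq.~\eqref{eq:key}.
\end{proof}

The proof uses nothing about the seller's future behavior except that she cannot sell more than $K$ units. It applies after deviations as well, so the seller can invoke it in every round.
\begin{lemma}\label{lem:sellout}
There are constants $\Lambda,\eps_0>0$ such that the following holds when $\eps\le\eps_0$. Let $\bth\in[0,p^m]^n$ and
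\begin{align}\label{eq:plan}
K=\Big\lfloor\sum_iq(\theta_i)\Big\rfloor,\qquad T'=\min\{T,\lceil n\eps^2\rceil\},\qquad k=\lfloor K/T'\rfloor,\qquad\eta=\Lambda\eps .
\end{align}
Suppose the buyers follow equilibrium strategies, and the seller releases $k$ units in each of the first $T'$ rounds and none afterwards. Suppose her prices in these rounds satisfy
\begin{align}\label{eq:cond}
\sum_i\rho_{i,t}F(c_{i,t})\le\sum_iF(\theta_i-\eta)+\xi_t,\qquad\text{where }\E\xi_t^2=O(n^2\eps^3).
\end{align}
Then the expected number of unsold units is $O(n\eps)$.
\end{lemma}

\section{The Commitment Benchmark}\label{sec:bench}
Call a square matrix $W$ \emph{admissible} if it is symmetric and non-negative with row sums at most $\bg$. For such a matrix, let
\[
\Phi_W(\bth)=\sum_iR(\theta_i)+\frac12\sum_{i,j}W_{ij}\,q(\theta_i)q(\theta_j),\qquad\Phi(W)=\max_{\bth\in[\lv,1]^n}\Phi_W(\bth).
\]
On an undirected network, $\Phi_G(\bth)$ is the revenue from visiting the buyers one at a time and making buyer $i$ a final offer at net price $\theta_i$. Each link between two purchasers is paid for once, by the later of the two. Note also that $\Pi_T(\Psi)=\Phi(W)$ for the $1\times1$ matrix $W=\frac{T-1}{T}\Psi$.
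\begin{lemma}\label{lem:cutoffs}
There is a constant $\theta_0>0$ such that, for every admissible $W$, all entries of every maximizer of $\Phi_W$ lie in $[\theta_0,p^m]$.
\end{lemma}
A mechanism can also condition a buyer's allocation on the valuations of his neighbors. This is worth little when links are weak.
\begin{proposition}\label{prop:opt}
Let $G$ be undirected with smallest eigenvalue $-\lambda$. Then
\[
\OPT_T\le\min\Big\{\Phi(G),\ \Phi\big(\tfrac{T-1}{T}G\big)+\frac{\lambda n}{2}\Big\}+n\sqrt{\gamma g}.
\]
\end{proposition}

\section{Uniform Prices without Commitment}\label{sec:uniform}
We can now state the guarantee for a seller who posts one price in each round.
\begin{theorem}\label{thm:uniform}
Suppose Assumption \ref{as} holds and every out-degree of the directed network $G$ is at least $\Psi\ge0$. Let $\theta$ attain the maximum in Eq.~\eqref{eq:Pi}, and let $K=\lfloor nq(\theta)\rfloor$. Then, under uniform pricing, every equilibrium satisfies
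\[
\frac{\Rev}{n}\ge\Pi_T(\Psi)-C\eps,
\]
where $C$ depends only on $F$ and $\bg$.
\end{theorem}
\begin{proof}
We exhibit a strategy that earns this much against the buyers' equilibrium strategies. The seller's equilibrium strategy then earns at least as much.

By Lemma \ref{lem:cutoffs}, $\theta\in[\theta_0,p^m]$. Define $T'$, $k$, and $\eta$ by Eq.~\eqref{eq:plan} with $\bth=\theta\one$. We may assume $\eps\le\eps_0$ and $\eta\le\theta_0$, since otherwise the bound is trivial for large $C$. Let $z=\theta-\eta$, and let $S_t$ be the number of units sold before round $t$. In each of the first $T'$ rounds, the seller releases $k$ units at the price $z+\Psi S_t/n$, rounded down to the grid. She releases nothing afterwards.

We verify Eq.~\eqref{eq:cond}. The function $F$ is concave on $[\lv,\infty)$, which contains all net prices. Hence $F(c_{i,t})\le F(z)+f(z)(\Psi S_t/n-Z_{i,t})$, and
\[
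\sum_i\rho_{i,t}F(c_{i,t})\le\Big(F(z)+f(z)\frac{\Psi S_t}{n}\Big)\sum_i\rho_{i,t}-f(z)\sum_{j:\,\tau_j<t}\sum_ig_{ij}\rho_{i,t}.
\]
If all weights were equal to one, the right side would be at most $nF(z)$, because each of the $S_t$ past purchasers has out-degree at least $\Psi$. It is therefore at most $nF(z)+\xi_t$, where
\[
\xi_t=(1+f(z)\Psi)\Big|\sum_i(\rho_{i,t}-1)\Big|+f(z)\sum_{j=1}^n\Big|\sum_ig_{ij}(\rho_{i,t}-1)\Big|.
\]
Since $\sum_ig_{ij}^2\le\bg g$, Lemma \ref{lem:weights} and the triangle inequality give $(\E\xi_t^2)^{1/2}=O(\sqrt n+n\sqrt g)$. Thus Lemma \ref{lem:sellout} applies, and total sales $S$ satisfy $\E[K-S]=O(n\eps)$.

Let $s_t\le k$ be the sales in round $t$. The revenue is at least
\[
\sum_ts_t\Big(z-\frac1n+\frac{\Psi S_t}{n}\Big)=\Big(z-\frac1n\Big)S+\frac{\Psi}{2n}\Big(S^2-\sum_ts_t^2\Big).
\]
We have $\sum_ts_t^2\le K^2/T'$ and $1/T'\le1/T+\eps$. The expected revenue is therefore at least $\theta K+\frac{\Psi}{2n}(1-\frac1T)K^2-O(n\eps)=n\Pi_T(\Psi)-O(n\eps)$.
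\end{proof}

Comparing this guarantee with Proposition \ref{prop:opt} shows when it is optimal.
\begin{corollary}\label{cor:regular}
In Theorem \ref{thm:uniform}, suppose $G$ is undirected with smallest eigenvalue $-\lambda$. Then every equilibrium satisfies
\[
0\le\frac{\OPT_T-\Rev}{n}\le\frac{\gamma-\Psi}{2}+\frac12\min\Big\{\lambda,\frac\gamma T\Big\}+O(\eps).
\]
\end{corollary}
When this gap vanishes, we can also identify the prices that are actually posted.
\begin{proposition}\label{prop:path}
Let $F$ be uniform, and fix $T$ and $\Psi>0$. Consider a sequence of undirected networks with all degrees equal to $\Psi$, along which $\eps\to0$ and $\lambda\to0$. With $\theta$ and $K$ as in Theorem \ref{thm:uniform}, in any sequence of equilibria under uniform pricing, the price $p_t$ and the sales $s_t$ in round $t$ satisfy
\[
p_t\to\theta+\frac{t-1}{T}\Psi q(\theta),\qquad\frac{s_t}{n}\to\frac{q(\theta)}{T}\qquad\text{in probability.}
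\]
\end{proposition}
These results have the following implications.
\begin{itemize}
\item On the complete network with degree $\Psi$ we have $\lambda=g=\Psi/(n-1)$. Hence, for every $T$, $\Pi_T(\Psi)$ is exactly the limiting worst case over equilibria and over networks with weak links and out-degrees at least $\Psi$. Commitment would not improve this worst case.
\item On any regular undirected network, the gap in Corollary \ref{cor:regular} is $O(\eps+1/T)$. Neither commitment nor discrimination has any value in the limit.
\item The limit in Proposition \ref{prop:path} is the linear sequence of \citet[Theorem 2]{MMO}. Here it is never announced, and it arises in all equilibria.
\item The guarantee depends on out-degrees because a sale raises the market-clearing price through the purchaser's influence on others. It holds no matter which buyers come first.
\end{itemize}

\section{Price Discrimination}\label{sec:disc}
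With personalized prices, the network need not be regular. The stock remains a single number, and no part of it is reserved for any group of buyers.
\begin{theorem}\label{thm:disc}
Suppose Assumption \ref{as} holds and $G$ is undirected. Let $\bth$ maximize $\Phi_G$, and let $K=\lfloor\sum_iq(\theta_i)\rfloor$. Then, under price discrimination, every equilibrium satisfies
\[
\frac{\Phi(G)}{n}-C\eps-\frac{gn}{2T}\ \le\ \frac{\Rev}{n}\ \le\ \sup_{T''\ge1}\frac{\OPT_{T''}}{n}\ \le\ \frac{\Phi(G)}{n}+\sqrt{\gamma g},
\]
where $C$ depends only on $F$ and $\bg$.
\end{theorem}
Every equilibrium is thus asymptotically an optimal mechanism when $\eps\to0$ and $gn/T\to0$. In a block model $g=O(1/n)$, and the loss per buyer is of order $n^{-1/3}+1/T$. If the seller publicly chooses $K$ before the first round, the lower bounds of Theorems \ref{thm:uniform} and \ref{thm:disc} continue to hold, since she can choose the stock they specify.

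In the proof, the seller repeatedly offers each buyer $i$ a net price just below $\theta_i$ and releases small batches. She cannot control who buys first. However, the stock sells out, so nearly every buyer with $v_i\ge\theta_i$ is eventually served. On an undirected network the order of service does not affect the total network benefit.

For uniform valuations, the equilibrium allocation and net prices have a closed form.
\begin{proposition}\label{prop:bonacich}
Let $F$ be uniform with density $f$. Then the maximizer in Theorem \ref{thm:disc} is
\[
\bth=\one-\frac12\Big(I-\frac f2G\Big)^{-1}\one .
\]
In the setting of that theorem, along any sequence of equilibria with $\eps\to0$ and $gn/T\to0$,
\begin{align}\label{eq:outcome}
\E\sum_i\big|a_i-\one\{v_i\ge\theta_i\}\big|=o(n),\qquad\E\sum_{i:\,a_i=1}|c_{i,\tau_i}-\theta_i|=o(n).
\end{align}
\end{proposition}
A typical purchaser therefore pays for the whole network benefit he receives, plus a base price that decreases in his Bonacich centrality. The base price has the same form as the opening price of the committed seller in \citet[Proposition 4]{MMO} as $T\to\infty$.

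On a directed network the order of service matters, and commitment can regain its value.
\begin{proposition}\label{prop:directed}
Let $F$ be uniform and fix $\gamma\in(0,\bg]$. Split the buyers into equal halves $V_1$ and $V_2$. Let $g_{ij}=2\gamma/n$ for $i\in V_2$ and $j\in V_1$, and let all other weights be zero. There is $\zeta>0$ such that, for all large even $n$, all $K$, and all $T$, every equilibrium under price discrimination has $\Rev\le\OPT_2-\zeta n$.
\end{proposition}
The optimal mechanism serves the influential half first. Having done so, the seller would rather divert some of the remaining units to the members of that half who did not buy.

\section{Unlimited Inventory}\label{sec:unlimited}
We finally show that release limits and personalized prices accomplish little without scarcity. This result does not need weak links or a large market.
\begin{theorem}\label{thm:unlimited}
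Suppose Assumption \ref{as} holds and $K=n$. For every directed network and every $T$, every equilibrium satisfies
\[
\frac{\Rev}{n}-R(p^m)\le
\begin{cases}
C\gamma\,(\sqrt\gamma+1/n)&\text{under uniform pricing,}\\
C\,(\gamma+1/n)^2&\text{under price discrimination,}
\end{cases}
\]
where $C$ depends only on $F$ and $\bg$.
\end{theorem}
The proof uses only deviations in the last round with a full release, so it also covers a seller who cannot limit releases. For comparison, when $T\ge2$ we have $\Pi_T(\Psi)\ge R(p^m)+q(p^m)^2\Psi/4$. Consider a regular undirected network with a small degree $\gamma$ and with $\eps$ small compared to $\gamma$. The worst equilibrium with the stock of Theorem \ref{thm:uniform} is then strictly better for the seller than the best equilibrium with an unlimited stock.

\section{Conclusion}\label{sec:concl}
We have studied a seller of a network good who cannot commit to prices. With convex demand and weak links, a limited stock released in batches secures the revenue of the linear price sequence in every equilibrium, with the smallest out-degree as the network effect. With personalized prices and enough rounds, it secures the revenue of the optimal mechanism on undirected networks. With an unlimited stock, the gain from network effects vanishes to first order. Our guarantees do not cover non-convex demand, discounting, markets in which every buyer would accept a free unit, or networks in which buyers have a few strong links. The exact value of commitment on directed networks also remains open.

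\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\subsection*{Proof of Proposition \ref{prop:exist}}
There are finitely many public histories and offers. A \emph{profile} specifies a distribution over offers at each history, and a cutoff in $[-\bg,1]$ for each history, each offer with a positive release, and each remaining buyer. An approached buyer buys if his valuation exceeds his cutoff. Profiles form a compact convex set of finite dimension.

The belief about a remaining buyer is $F$ truncated above at the lowest cutoff at which he has declined. It varies continuously with the profile, since $m_i\ge\beta$. Given a positive release, each remaining buyer is approached with probability at least $1/n$. By backward induction, each player's optimal continuation value against the others' strategies is continuous in the profile. A buyer's value is also non-negative and $1$-Lipschitz in his valuation.

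The gain $\Gamma(v)$ from buying when approached, relative to declining and continuing optimally, is therefore continuous in the profile and in $v$. It is non-decreasing in $v$, and $\Gamma(-\bg)\le0$. Assign to each cutoff the set of maximizers of the concave function $x\mapsto\int_x^1\Gamma$ on $[-\bg,1]$. Assign to each history the set of distributions over the seller's optimal offers. This correspondence has non-empty convex values and a closed graph, so it has a fixed point by Kakutani's theorem.

At the fixed point, $\Gamma\le0$ below each cutoff and $\Gamma\ge0$ above it. Let the cutoff types, which have probability zero, act optimally as well. The result is an equilibrium. \qed

\subsection*{Proof of Lemma \ref{lem:weights}}
Reveal the play one approach at a time, updating $\ell_i$, $m_i$, and $\rho_i$ after each approach. Given everything revealed, the remaining valuations are independent with densities $\ell_if/m_i$. When $i$ is approached, he declines with probability $m_i'/m_i$, where $m_i'$ is the value after a refusal. His weight then moves from $1/m_i$ to $1/m_i'$. Otherwise it moves to $0$. Hence $\rho_i$ is a martingale starting at $1$.

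Only one weight changes at each step, so $(\rho_i-1)(\rho_j-1)$ is a martingale starting at $0$ for $i\ne j$. Also $\E(\rho_i-1)^2\le\E\rho_i^2\le\E\rho_i/\beta=1/\beta$. Expanding the square proves the lemma. \qed

\subsection*{Proof of Lemma \ref{lem:sellout}}
Let $\Lambda=(1+2C_0q(p^m)^{-1/2})/f(1)$. Choose $\eps_0$ with $\eps_0^2\le q(p^m)/6$ and $\Lambda\eps_0\le\bg$. Since $n\eps^3\ge1$, we have $n\eps^2\ge1$ and $T'\le2n\eps^2$. As $K\ge nq(p^m)-1$, it follows that
\[
k\ge\frac{q(p^m)}{2\eps^2}-\frac32\ge\frac{q(p^m)}{4\eps^2}.
\]
Moreover, $\sum_iF(\theta_i)\le n-K$ and $F(\theta_i-\eta)\le F(\theta_i)-f(1)\eta$. Therefore
\[
\sum_iF(\theta_i-\eta)\le n-K-\frac{C_0n}{\sqrt k}-n\eps .
\]
So Eq.~\eqref{eq:key} holds in round $t$ unless $\xi_t\ge n\eps$, which has probability $O(\eps)$ by Chebyshev's inequality. By Proposition \ref{prop:key}, the expected unsold part of each release is at most $\sqrt k/2+O(k\eps)=O(k\eps)$. Fewer than $T'$ units lie outside the $T'$ releases. The total is $O(n\eps)$. \qed

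\subsection*{Proof of Lemma \ref{lem:cutoffs}}
We have
\begin{align}\label{eq:foc}
\frac{\partial\Phi_W}{\partial\theta_i}=-f(\theta_i)\Big(\varphi(\theta_i)+\sum_jW_{ij}q(\theta_j)\Big).
\end{align}
This is negative for $\theta_i>p^m$. Hence at a maximizer $\theta_i\le p^m<1$, and the term in parentheses is non-negative. The smallest entry $x$ of the maximizer therefore satisfies $\varphi(x)+\bg q(x)\ge0$.

Now take any $x\in[\lv,0]$. Since $f$ is non-increasing, $1\ge f(x)(x-\lv)$, so $1/f(x)>x+\bg$. Then
\[
\varphi(x)+\bg q(x)=x+q(x)\big(\bg-1/f(x)\big)<xF(x)\le0 .
\]
The smallest root $\theta_0$ of $\varphi+\bg q$ is thus positive and has the required property. \qed

\subsection*{Proofs of Proposition \ref{prop:opt} and Corollary \ref{cor:regular}}
We use the following standard consequence of symmetrization and the contraction principle \citep[see][Section 11.3]{BLM}. Let $X_1,\dots,X_n$ be independent, let $A\subset\mathbb R^n$ be compact, and let $\psi(x,h)$ be integrable in $x$ and $1$-Lipschitz in $h$. Then, with independent uniform signs $\sigma_i$,
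\begin{align}\label{eq:contraction}
\E\max_{\bh\in A}\sum_i\big(\psi(X_i,h_i)-\E\psi(X_i,h_i)\big)\le2\,\E\max_{\bh\in A}\sum_i\sigma_ih_i .
\end{align}

\begin{lemma}\label{lem:mf}
Let $W$ be admissible. There is a function $\Xi$ of the valuations with $\E\Xi\le\sum_j(\sum_iW_{ij}^2)^{1/2}$ and the following property. For every $\ba\in\{0,1\}^n$ there is $\bth'=\bth'(\ba)\in[\lv,1]^n$ such that
\[
\sum_i\varphi(v_i)a_i+\frac12\ba^\top W\ba\le\Phi_W(\bth')-\sum_ie_i(\theta_i')+\Xi,
\]
where $e_i(x)=(\varphi(v_i)-\varphi(x))^+-(\varphi(v_i)-\varphi(x))a_i\ge0$.
\end{lemma}
\begin{proof}
For $h\in[0,\bg]$ let $x(h)=\varphi^{-1}(-h)$. This is well defined because $\varphi(\lv)<-\bg$ and $\varphi(1)=1$. Then
\[
\chi(h):=\E(\varphi(v_i)+h)^+=R(x(h))+h\,q(x(h)).
\]
Let $A=\{W\mathbf u:\mathbf u\in[0,1]^n\}$ and $\Xi=\max_{\bh\in A}\sum_i\big((\varphi(v_i)+h_i)^+-\chi(h_i)\big)$. By Eq.~\eqref{eq:contraction},
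\[
\E\Xi\le2\sum_j\E\Big(\sum_i\sigma_iW_{ij}\Big)^+\le\sum_j\Big(\sum_iW_{ij}^2\Big)^{1/2}.
\]
Given $\ba$, Brouwer's theorem provides $\by\in[0,1]^n$ such that $y_i=q(x(h_i))$ for all $i$, where $\bh=W(\ba+\by)/2\in A$. Put $\theta_i'=x(h_i)$. Then
\[
\sum_i\varphi(v_i)a_i+\bh^\top\ba+\sum_ie_i(\theta_i')=\sum_i(\varphi(v_i)+h_i)^+\le\sum_iR(\theta_i')+\bh^\top\by+\Xi .
\]
By symmetry of $W$, $\bh^\top(\ba-\by)=\frac12\ba^\top W\ba-\frac12\by^\top W\by$. The lemma follows.
\end{proof}

Consider any mechanism on an undirected network. Let $\ba^t$ be the indicator vector of the purchasers in round $t$, and let $\bx^t=\ba^t-\ba/T$. Then $\sum_t\|\bx^t\|^2\le n$ and
\begin{align}\label{eq:B}
B=\frac12\ba^\top G\ba-\frac12\sum_t(\ba^t)^\top G\ba^t=\frac{T-1}{2T}\ba^\top G\ba-\frac12\sum_t(\bx^t)^\top G\bx^t .
\end{align}
Here $\lambda\ge0$ because $G$ has zero trace. Hence $B\le\frac12\ba^\top G\ba$ and $B\le\frac{T-1}{2T}\ba^\top G\ba+\lambda n/2$. Proposition \ref{prop:opt} follows from Myerson's bound and Lemma \ref{lem:mf}, applied with $W=G$ and with $W=\frac{T-1}{T}G$.

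For the corollary, the inequality $\by^\top G\by\le\gamma\|\by\|^2$ gives $\Phi(\frac{T-1}{T}G)\le n\Pi_T(\gamma)$ and $\Phi(G)\le n\Pi_T(\gamma)+n\gamma/(2T)$. Also $\Pi_T(\gamma)\le\Pi_T(\Psi)+(\gamma-\Psi)/2$ and $\sqrt{\gamma g}=O(\eps)$. Combining Proposition \ref{prop:opt} with Theorem \ref{thm:uniform} completes the proof. \qed

\subsection*{Proof of Theorem \ref{thm:disc}}
The upper bounds follow from the revelation principle and Proposition \ref{prop:opt}. For the lower bound, Lemma \ref{lem:cutoffs} gives $\bth\in[\theta_0,p^m]^n$. Define $T'$, $k$, and $\eta$ by Eq.~\eqref{eq:plan}. As before, we may assume $\eps\le\eps_0$ and $\eta\le\theta_0$.

In each of the first $T'$ rounds, let the seller release $k$ units and offer buyer $i$ the price $\theta_i-\eta+Z_{i,t}$, rounded down. She releases nothing afterwards. Then
\[
\theta_i-\eta-1/n\le c_{i,t}\le\theta_i-\eta .
\]
By Lemma \ref{lem:weights}, Eq.~\eqref{eq:cond} holds with $\xi_t=|\sum_iF(\theta_i-\eta)(\rho_{i,t}-1)|$. By Lemma \ref{lem:sellout}, $\E\sum_ia_i\ge K-O(n\eps)$.

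Let $d_i=\one\{v_i\ge\theta_i-\eta-1/n\}$. No buyer accepts a negative payoff, so $a_i\le d_i$. Since $\E\sum_id_i\le K+O(n\eps)$, we obtain
\begin{align}\label{eq:missing}
\E\sum_i(d_i-a_i)=O(n\eps).
\end{align}
At most $k$ buyers purchase in each round, so
\[
\sum_t(\ba^t)^\top G\ba^t\le gT'k^2\le\frac{gn^2}{T'}\le\frac{gn^2}{T}+n\eps .
\]
The revenue is the sum of the net prices paid, plus $B$. By Eq.~\eqref{eq:B}, it is at least
\[
\bth^\top\ba+\frac12\ba^\top G\ba-\frac{gn^2}{2T}-O(n\eps).
\]
Replacing $\ba$ by $\mathbf d$ changes this expression by at most $(1+\bg)\sum_i(d_i-a_i)$, which Eq.~\eqref{eq:missing} controls. Finally, the $d_i$ are independent with $\E d_i\ge q(\theta_i)$, and $\theta_i\ge0$. Hence $\E[\bth^\top\mathbf d+\frac12\mathbf d^\top G\mathbf d]\ge\Phi(G)$. This strategy earns the claimed amount, and so does the equilibrium strategy. \qed

\subsection*{Two Auxiliary Lemmas}
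Fix an equilibrium and a buyer $i$. Let $\omega$ be the public history that arises when $i$ declines every offer and all other players follow the equilibrium. Up to the purchase of $i$, the actual play can be generated by drawing $\omega$, drawing $v_i$ and his random choices independently of it, and following $\omega$ until he buys. Let $b_i(v)$ be the probability, given $\omega$, that type $v$ buys in some round. For $z\in[0,1]$, let $M_i$ be the largest value of $(z-c_{i,t})^+$ over the rounds of $\omega$ in which $i$ is approached, or zero if there are none. Let $J_i=\int_{\lv}^zb_i(v)\,dv$.

The first lemma says that discounts below $z$ must be rare if types below $z$ rarely buy.
\begin{lemma}\label{lem:doob}
$\E M_i^2\le4\,\E J_i^2$.
\end{lemma}
\begin{proof}
Let $\mathcal F_t$ be generated by the part of $\omega$ before round $t$, the offer in round $t$, and the event that $i$ is approached in round $t$. On this event, apply Eq.~\eqref{eq:env} at his decision point. We have $U_i(z)\ge(z-c_{i,t})^+$. We also have $\alpha_i(v)\le\E[b_i(v)\mid\mathcal F_t]$, since $b_i$ counts the earlier opportunities to buy as well. Hence $M_i\le\max_t\E[J_i\mid\mathcal F_t]$, and Doob's $L^2$ inequality gives the claim.
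\end{proof}

\begin{lemma}\label{lem:stable}
Let $F$ be uniform. Consider a sequence of markets and equilibria with $n\to\infty$, together with admissible matrices $W$ whose largest entries tend to zero. Suppose that $B\le\frac12\ba^\top W\ba+o(n)$ uniformly over outcomes, and that $\Rev\ge\Phi(W)-o(n)$. Then $\Phi_W$ has a unique maximizer $\bth$, Eq.~\eqref{eq:outcome} holds, and $\E[\frac12\ba^\top W\ba-B]=o(n)$.
\end{lemma}
\begin{proof}
Here $\varphi(v)=2v-1$ and $f\bg<1$. The function $\Phi_W$ is quadratic with Hessian $-2fI+f^2W\preceq-fI$. Hence its maximizer is unique, and $\Phi_W(\bth')\le\Phi(W)-\frac f2\|\bth'-\bth\|^2$ for all $\bth'$. By Eq.~\eqref{eq:myerson} and Lemma \ref{lem:mf},
\[
\frac f2\,\E\|\bth'-\bth\|^2+\E\sum_ie_i(\theta_i')+\E\Big[\frac12\ba^\top W\ba-B\Big]\le o(n).
\]
The first two terms are non-negative and the third is at least $-o(n)$, so all three are $o(n)$. Each $e_i$ is $2$-Lipschitz, so $\E\sum_ie_i(\theta_i)=o(n)$ by the Cauchy--Schwarz inequality. If $a_i\ne\one\{v_i\ge\theta_i\}$, then $e_i(\theta_i)=2|v_i-\theta_i|$. For any fixed $\delta>0$, the expected number of such buyers is therefore at most $2f\delta n+o(n)$. This proves the first part of Eq.~\eqref{eq:outcome}.

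Now apply Lemma \ref{lem:doob} with $z=\theta_i$. The $J_i$ are bounded and $f\,\E J_i=\mathbb P[a_i=1,\,v_i<\theta_i]$, so $\sum_i\E M_i^2=o(n)$. Hence
\[
\E\sum_{i:\,a_i=1}(\theta_i-c_{i,\tau_i})^+\le\sum_i\E M_i=o(n).
\]
On the other hand, by Eq.~\eqref{eq:myerson} and the first part of Eq.~\eqref{eq:outcome},
\[
\E\sum_{i:\,a_i=1}c_{i,\tau_i}=\E\sum_i\varphi(v_i)a_i=\sum_iR(\theta_i)+o(n)=\E\sum_i\theta_ia_i+o(n).
\]
The last two displays give the second part of Eq.~\eqref{eq:outcome}.
\end{proof}

\subsection*{Proof of Proposition \ref{prop:path}}
Let $W=\frac{T-1}{T}G$. Since $G$ is regular, $\Phi(W)=n\Pi_T(\Psi)$, attained at $\theta\one$. By Theorem \ref{thm:uniform} and Eq.~\eqref{eq:B}, Lemma \ref{lem:stable} applies. It gives $\E\sum_t(\bx^t)^\top(G+\lambda I)\bx^t=o(n)$. The eigenvalues of $G+\lambda I$ lie in $[0,2\Psi]$ and $\lambda\to0$, so $\E\|G\bx^t\|^2=o(n)$ for each $t$.

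The first part of Eq.~\eqref{eq:outcome}, independence of the valuations, and $g\to0$ imply $\E\sum_i|(G\ba)_i-\Psi q(\theta)|=o(n)$. Therefore
\[
\E\sum_i\big|(G\ba^t)_i-\Psi q(\theta)/T\big|=o(n).
\]
Since $\one^\top G\ba^t=\Psi s_t$, the limit of $s_t/n$ follows. Summing over earlier rounds gives $\E\sum_i|Z_{i,t}-\frac{t-1}{T}\Psi q(\theta)|=o(n)$. With the second part of Eq.~\eqref{eq:outcome}, we obtain
\[
\E\Big[s_t\,\Big|p_t-\theta-\frac{t-1}{T}\Psi q(\theta)\Big|\Big]=o(n).
\]
As $s_t/n$ has a positive limit, the limit of $p_t$ follows. \qed

\subsection*{Proof of Proposition \ref{prop:bonacich}}
The maximizer is interior by Lemma \ref{lem:cutoffs}. With $q(v)=f(1-v)$, setting Eq.~\eqref{eq:foc} to zero gives $(2I-fG)(\one-\bth)=\one$, which is the stated formula. Eq.~\eqref{eq:outcome} follows from Theorem \ref{thm:disc} and Lemma \ref{lem:stable} with $W=G$. \qed

\subsection*{Proof of Proposition \ref{prop:directed}}
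Let $W=G+G^\top$, whose row sums equal $\gamma$. The maximizer of $\Phi_W$ is a constant vector $\theta\one$ with $0<\theta\le1/2$. Write $q=q(\theta)$ and $m=n/2$. The first order condition reads
\begin{align}\label{eq:foc2}
f\cdot(\theta+\gamma q)=q .
\end{align}
A committed seller can serve $V_1$ in round 1 and $V_2$ in round 2 at net price $\theta$, so $\OPT_2\ge\Phi(W)$. If the proposition is false, there is a sequence of equilibria with $\Rev\ge\Phi(W)-o(n)$. We have
\[
\frac12\ba^\top W\ba-B=\frac{2\gamma}{n}\,\big|\{(i,j)\in V_2\times V_1:\ \tau_i\le\tau_j\le T\}\big|\ge0 .
\]
So Lemma \ref{lem:stable} applies. Eq.~\eqref{eq:outcome} holds, and the expected number of these pairs is $o(n^2)$. The estimates below hold with probability tending to one. Revenue is always $O(n)$, so the exceptional event contributes only $o(n)$.

In each half, $qm+o(n)$ buyers purchase. Fix a small $\delta>0$, and let $r$ be the first round by the end of which at least $(q-\delta)m$ members of $V_1$ have bought. At least $\delta m-o(n)$ members of $V_1$ buy in round $r$ or later. By the bound on pairs, only $o(n)$ members of $V_2$ buy by round $r$. Hence $r<T$, and at least $qm-o(n)$ units remain after round $r$. By Eq.~\eqref{eq:outcome}, the equilibrium revenue after round $r$ is at most $mq(\theta+\gamma q)+O(\delta n)$.

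Let $u=\theta/4$ and consider the following deviation after round $r$. The seller releases nothing until round $T$. She then releases all remaining units, at price $\theta-u$ for $V_1$ and $\theta+\gamma q+u$ for $V_2$, rounded down. In the last round a buyer accepts whenever his payoff is positive. The members of $V_2$ have network benefit $\gamma q+O(\delta)$. So $m(fu+O(\delta))$ remaining members of $V_1$ and $m(q-fu+O(\delta))$ remaining members of $V_2$ wish to buy, and the stock suffices for all but $O(\delta n)$ of them. By Eq.~\eqref{eq:foc2}, the revenue after round $r$ is at least
\[
m\big[fu(\theta-u)+(q-fu)(\theta+\gamma q+u)\big]-O(\delta n)=mq(\theta+\gamma q)+\frac{mf\theta^2}{8}-O(\delta n).
\]
For small $\delta$ and large $n$ the deviation is profitable, a contradiction. \qed

\subsection*{Proof of Theorem \ref{thm:unlimited}}
By Assumption \ref{as}(a), there are constants $c_1>0$ and $C_1\ge1/(4p^m)$ such that
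\[
R'(v)\ge c_1(p^m-v)\ \text{ for }v\in[\lv,p^m],\qquad R(p^m-u)\ge R(p^m)-C_1u^2\ \text{ for }u\ge0 .
\]
Let $\Delta=\Rev/n-R(p^m)$. We may assume $\Delta>0$.

We use the notation of Lemma \ref{lem:doob} with $z=p^m$, except that we take the maximum defining $M_i$ only over rounds $t<T$. This can only lower $M_i$. Let $y_i$ be the probability, given $\omega$, that $i$ buys before round $T$, and let $Y=\frac1n\sum_i\E y_i$.

\medskip\noindent\textbf{An upper bound on revenue.} Only purchases before round $T$ create network benefits, so $\E B\le\gamma nY$. Since $0\le b_i\le1$,
\[
\E[\varphi(v_i)a_i]=-\E\int_{\lv}^1R'b_i\le R(p^m)-c_1\E\int_{\lv}^{p^m}(p^m-v)b_i(v)\,dv\le R(p^m)-\frac{c_1}{2}\E J_i^2 .
\]
By Eq.~\eqref{eq:myerson} and Lemma \ref{lem:doob}, with $C_2=8/c_1$,
\begin{align}\label{eq:up}
\Delta\le\gamma Y,\qquad\frac1n\sum_i\E M_i^2\le C_2\gamma Y .
\end{align}

\medskip\noindent\textbf{A deviation in the last round.} Let the seller follow the equilibrium before round $T$. In round $T$ she releases all remaining units, so every remaining buyer is approached. She charges buyer $i$ the price $p^m-u_i\ge0$, where $u_i\ge0$ depends on the public history. If $i$ remains, that history agrees with $\omega$.

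Given $\omega$, the expected payment of $i$ before round $T$ is at least $(p^m-M_i)y_i$. His expected payment in round $T$ is at least
\begin{align}\label{eq:last}
(p^m-u_i)\big(q(p^m-u_i)-y_i\big).
\end{align}
The deviation is not profitable, so
\begin{align}\label{eq:low}
\Delta\ge\frac1n\sum_i\E\big[(u_i-M_i)y_i-C_1u_i^2\big].
\end{align}

\medskip\noindent\textbf{Uniform pricing.} Take a constant $u_i=u\in[\frac{Y}{4C_1},\frac{Y}{4C_1}+\frac1n]$ with $p^m-u$ on the grid. By the Cauchy--Schwarz inequality, $y_i^2\le y_i$, and Eq.~\eqref{eq:up}, we have $\frac1n\sum_i\E[M_iy_i]\le Y\sqrt{C_2\gamma}$. Eqs.~\eqref{eq:up} and \eqref{eq:low} then give
\[
\gamma Y\ge\frac{Y^2}{8C_1}-\frac{2C_1}{n^2}-Y\sqrt{C_2\gamma}.
\]
Hence $Y=O(\sqrt\gamma+1/n)$, and $\Delta\le\gamma Y$ gives the first bound.

\medskip\noindent\textbf{Price discrimination.} Let $\kappa=2+2C_1C_2$. If $i$ remains in round $T$, the seller knows $M_i$. Take $u_i\in[M_i+\kappa\gamma,\,M_i+\kappa\gamma+\frac1n]$ with $p^m-u_i$ a multiple of $1/n$. If this price is negative, she charges zero instead. In that case Eq.~\eqref{eq:last} is non-positive, because $y_i\le q(p^m-M_i)\le q(p^m-u_i)$, so Eq.~\eqref{eq:low} still holds. Together with Eq.~\eqref{eq:up}, it gives
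\[
\gamma Y\ge\kappa\gamma Y-2C_1C_2\gamma Y-2C_1(\kappa\gamma+1/n)^2 .
\]
Hence $\Delta\le\gamma Y\le2C_1(\kappa\gamma+1/n)^2$, which is the second bound. \qed

\begin{thebibliography}{99}
\bibitem[AhmadiPourAnari et~al.(2013)]{Anari} N.~AhmadiPourAnari, S.~Ehsani, M.~Ghodsi, N.~Haghpanah, N.~Immorlica, H.~Mahini, and V.~Mirrokni. Equilibrium pricing with positive externalities. \emph{Theoretical Computer Science}, 476:1--15, 2013.
\bibitem[Al-Najjar and Smorodinsky(2000)]{AlNajjar} N.~Al-Najjar and R.~Smorodinsky. Pivotal players and the characterization of influence. \emph{Journal of Economic Theory}, 92:318--342, 2000.
\bibitem[Basak and Mukherjee(2017)]{Basak} A.~Basak and S.~Mukherjee. Universality of the mean-field for the Potts model. \emph{Probability Theory and Related Fields}, 168:557--600, 2017.
\bibitem[Bensaid and Lesne(1996)]{Bensaid} B.~Bensaid and J.-P.~Lesne. Dynamic monopoly pricing with network externalities. \emph{International Journal of Industrial Organization}, 14:837--855, 1996.
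\bibitem[Bloch and Qu\'erou(2013)]{Bloch} F.~Bloch and N.~Qu\'erou. Pricing in social networks. \emph{Games and Economic Behavior}, 80:243--261, 2013.
\bibitem[Boucheron et~al.(2013)]{BLM} S.~Boucheron, G.~Lugosi, and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem[Bulow(1982)]{Bulow} J.~Bulow. Durable-goods monopolists. \emph{Journal of Political Economy}, 90:314--332, 1982.
\bibitem[Cabral et~al.(1999)]{Cabral} L.~Cabral, D.~Salant, and G.~Woroch. Monopoly pricing with network externalities. \emph{International Journal of Industrial Organization}, 17:199--214, 1999.
\bibitem[Candogan et~al.(2012)]{Candogan} O.~Candogan, K.~Bimpikis, and A.~Ozdaglar. Optimal pricing in networks with externalities. \emph{Operations Research}, 60:883--905, 2012.
\bibitem[Coase(1972)]{Coase} R.~Coase. Durability and monopoly. \emph{Journal of Law and Economics}, 15:143--149, 1972.
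\bibitem[DeGraba(1995)]{DeGraba} P.~DeGraba. Buying frenzies and seller-induced excess demand. \emph{RAND Journal of Economics}, 26:331--342, 1995.
\bibitem[Denicol\`o and Garella(1999)]{Denicolo} V.~Denicol\`o and P.~Garella. Rationing in a durable goods monopoly. \emph{RAND Journal of Economics}, 30:44--55, 1999.
\bibitem[Dilm\'e and Li(2019)]{Dilme} F.~Dilm\'e and F.~Li. Revenue management without commitment: Dynamic pricing and periodic flash sales. \emph{Review of Economic Studies}, 86:1999--2034, 2019.
\bibitem[Fudenberg et~al.(1998)]{FLP} D.~Fudenberg, D.~Levine, and W.~Pesendorfer. When are nonanonymous players negligible? \emph{Journal of Economic Theory}, 79:46--71, 1998.
\bibitem[Gul et~al.(1986)]{Gul} F.~Gul, H.~Sonnenschein, and R.~Wilson. Foundations of dynamic monopoly and the Coase conjecture. \emph{Journal of Economic Theory}, 39:155--190, 1986.
\bibitem[Hartline et~al.(2008)]{Hartline} J.~Hartline, V.~Mirrokni, and M.~Sundararajan. Optimal marketing strategies over social networks. In \emph{Proceedings of WWW}, 189--198, 2008.
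\bibitem[H\"orner and Samuelson(2011)]{Horner} J.~H\"orner and L.~Samuelson. Managing strategic buyers. \emph{Journal of Political Economy}, 119:379--425, 2011.
\bibitem[Liu and van Ryzin(2008)]{Liu} Q.~Liu and G.~van Ryzin. Strategic capacity rationing to induce early purchases. \emph{Management Science}, 54:1115--1131, 2008.
\bibitem[Makhdoumi et~al.(2017)]{MMO} A.~Makhdoumi, A.~Malekian, and A.~Ozdaglar. Strategic dynamic pricing with network effects. arXiv:1706.01131, 2017.
\bibitem[Mason(2000)]{Mason} R.~Mason. Network externalities and the Coase conjecture. \emph{European Economic Review}, 44:1981--1992, 2000.
\bibitem[McAfee and Wiseman(2008)]{McAfee} R.~P.~McAfee and T.~Wiseman. Capacity choice counters the Coase conjecture. \emph{Review of Economic Studies}, 75:317--332, 2008.
\bibitem[Myerson(1981)]{Myerson} R.~Myerson. Optimal auction design. \emph{Mathematics of Operations Research}, 6:58--73, 1981.
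\bibitem[Su and Zhang(2008)]{Su} X.~Su and F.~Zhang. Strategic customer behavior, commitment, and supply chain performance. \emph{Management Science}, 54:1759--1773, 2008.
\end{thebibliography}
\end{document}
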